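\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\fr}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\title[Urn Design and Manipulability in Two-Round Elections]
{Urn Design and Manipulability in Two-Round Elections: Beyond the Rate $4/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An agenda setter divides $n$ candidates into two groups, whose plurality
winners meet in a final; a tie for first place in any contest voids the
election. The $m$ voters draw their preference lists independently from an
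urn, which the agenda setter designs before learning the target candidate. For
the urn of clockwise lists and $m/\log n\to\infty$, De Santis, Di Crescenzo
and Mustaro obtained a failure probability of at most $(4/5)^{m+o(m)}$. We let
$n,m\to\infty$ at arbitrary relative speeds. We show that $4/5$ is the best
rate for the clockwise urn over all partitions, and we construct a better urn.
With it, a single electorate can be made to elect each of the $n$ candidates,
except with probability at most $0.776^{m+o(m)}$ for groups of equal size, and
$0.731^{m+o(m)}$ if unequal groups are allowed. No urn achieves a rate below
$1/\sqrt2$ for all candidates. If a slowly diverging number of candidates may
be excluded as targets, the optimal rate is exactly $1/\sqrt2$, and it is
attained with groups of equal size.

\medskip\noindent
\emph{Keywords:} Agenda control, Manipulation, Large deviations, Winning
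probability.

\noindent\emph{MSC:} 91B12, 91B14, 60F10.
\end{abstract}

\maketitle

\section{Introduction}

The outcome of an election held in stages depends on how the candidates are
grouped, and this gives power to whoever draws up the groups. When the
electorate is random, that power can be measured by how fast the probability
of a failed manipulation decays with the number of voters. This paper asks how
fast the decay can be in a two-round election.

There are $n$ candidates and $m$ voters, each with a strict ranking of the
candidates. The candidates are split into groups $A$ and $B$. Each group holds
a plurality election in which all voters take part, and a majority vote
decides between the two winners. If first place is tied in any of the three
contests, nobody is elected.

De Santis, Di Crescenzo and Mustaro \cite{DDM} formulated the following design
problem. The agenda setter fixes an \emph{urn}, that is, a probability
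distribution on rankings. An adversary then names a target candidate, and the
agenda setter must choose the groups without seeing the $m$ rankings drawn
from the urn. The \emph{universal victory event} occurs when the same
electorate elects every target under the partition assigned to that target.

The urn used in \cite{DDM} is uniform on the $n$ cyclic shifts of
$(1,\dots,n)$. The groups have equal size and come from a family indexed by a
cluster width $l$. The main result, \cite[Theorem 2]{DDM}, assumes
$n\to\infty$ and $m/\log n\to\infty$. It states that the optimal width
satisfies $l/n\to1/5$, and that the failure probability is then at most
$(4/5)^{m+o(m)}$. We refer to the base $4/5$ as the \emph{rate}, so that
smaller rates are better. To our knowledge no better rate has been obtained,
nor any lower bound valid for all urns.

We optimize over partitions and over urns, assuming only that $n$ and $m$ both
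diverge. For the clockwise urn we prove that no partition improves on $4/5$,
and that the limit $l/n\to1/5$ holds without the logarithmic condition
(Theorem \ref{T:clock}). The obstruction is simple. The target needs a
convenient opponent to win group $B$, but in this urn almost everyone who
supports the opponent in the first round also supports the opponent in the
final.

Our main result, Theorem \ref{T:main}, overcomes this obstruction with lists
that traverse the circle of candidates in two directions. Some voters then
carry the opponent through the first round and switch to the target in the
final. The universal victory event fails at rate at most $0.776$ with groups
of equal size, which is the setting of \cite{DDM}, and at rate at most $0.731$
with unequal groups.

We then determine how far such improvements can go. For every urn, a positive
fraction of the candidates cannot be elected at any fixed rate below
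$1/\sqrt2=0.7071\ldots$ (Theorem \ref{T:lower}). This constant is sharp: it is
attained, with equal groups, simultaneously for all but an arbitrarily slowly
diverging number of candidates (Theorem \ref{T:sharp}). When no candidate may
be excluded, we do not determine the exact optimum.

Control by run-off partition of candidates was introduced, as a computational
problem, in \cite{BTT}; the version with equal groups is studied in
\cite{EHH}. Electorates realizing arbitrary ranking patterns are constructed
in \cite{DS}. Deterministic and random electorates for which every candidate
can win a knockout tournament are given in \cite{DD}. The probability of ties
for a fixed number of candidates is analyzed in \cite{Xia}, whereas we need an
estimate that is uniform in $n$. From \cite{DDM} we take the reduction to
three contests, their treatment by the Chernoff bound, and the idea of
dispersing the votes of the other candidates. Splitting votes among similar
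candidates is also familiar from the study of cloning \cite{EFS}, and profiles
built from two nested cycles have been used for Condorcet winning sets
\cite{ELS}.

Section \ref{S:prelim} sets out the model and gives sufficient and necessary
conditions for a prescribed rate. Section \ref{S:clock} treats the clockwise
urn. Section \ref{S:main} constructs the new urn and proves the main result.
Section \ref{S:sharp} concerns the constant $1/\sqrt2$, and Section
\ref{S:concl} compares the bounds.

\section{Preliminary results}\label{S:prelim}

The set of candidates is $[n]=\{1,\dots,n\}$. A \emph{preference list} is a
permutation of $[n]$, and $c\succ c'$ means that $c$ precedes $c'$ in it. In
an election among $S\subseteq[n]$, each voter votes for the first member of
$S$ in his or her list. A candidate wins by receiving strictly more votes than
every other member of $S$.

\begin{definition}
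An \emph{urn} is a probability measure $\mu$ on preference lists. The
\emph{share} of $c\in S$ is
$\pi_S(c):=\mu(c\text{ is the first member of }S)$.
\end{definition}

\begin{assumption}\label{A:iid}
The lists of the $m$ voters are independent, with common law $\mu$.
\end{assumption}

This assumption is in force throughout. In asymptotic statements we take
$m=M(n)$, where $M:\N\to\N$ is any function such that
\begin{equation}\label{eq:M}
\lim_{n\to\infty}M(n)=\infty .
\end{equation}

\begin{definition}
Let $i\in A\subsetneq[n]$ and $B=[n]\setminus A$. We denote by $F_{i,A}$ the
event that $i$ wins in $A$, some candidate $j$ wins in $B$, and $i$ wins in
$\{i,j\}$. A \emph{strategy} for a set of targets $\mathcal T\subseteq[n]$ is
a deterministic family $(A_i)_{i\in\mathcal T}$ with
$i\in A_i\subsetneq[n]$. We write $B_i=[n]\setminus A_i$ and
\[
F^{(2)}_{\mathcal T}:=\bigcap_{i\in\mathcal T}F_{i,A_i}.
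\]
The \emph{universal victory event} is $F^{(2)}:=F^{(2)}_{[n]}$. A strategy is
\emph{balanced} if $|A_i|=n/2$ for all $i\in\mathcal T$.
\end{definition}

Set $\phi(z):=2\sqrt{z(1-z)}$, which is increasing on $[0,1/2]$. We use two
standard estimates; see \cite{DZ} and \cite[Lemma 3]{DDM}. If $Y_1,\dots,Y_m$
are i.i.d.\ in $\{-1,0,1\}$, with $p_{\pm1}=\Prob(Y_1=\pm1)$ and
$p_{-1}<p_1$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Prob(Y_1+\dots+Y_m\le0)\le\big[1-(\sqrt{p_1}-\sqrt{p_{-1}})^2\big]^m .
\end{equation}
For fixed $\zeta\in(0,1/2)$, Cram\'er's theorem gives
\begin{equation}\label{eq:cramer}
\lim_{m\to\infty}\frac1m\log\Prob\big(\Bin(m,\zeta)>m/2\big)=\log\phi(\zeta).
\end{equation}

\subsection{A Sufficient Condition}

In all our urns the list is a function of a \emph{seed} that is uniform on
$[0,1)^2$. This lets us replace the union bound over candidates, which is
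responsible for the condition $m/\log n\to\infty$ in \cite{DDM}, by a union
bound over sets of seeds. A \emph{rectangle} is a product of two intervals.

\begin{lemma}\label{L:suff}
Fix $x,y\in(0,1)$, $z\in(0,1/2)$, $C\in\N$ and a sequence
$\varepsilon_n\to0$. Call a subset of $[0,1)^2$ \emph{simple} if it is a union
of at most $C$ rectangles. For each $n$ in an infinite subset of $\N$,
consider an urn generated by a uniform seed and a strategy
$(A_i)_{i\in\mathcal T_n}$. Suppose that every $i\in\mathcal T_n$ has an
\emph{opponent} $j\in B_i$ such that:
\begin{itemize}
\item[(a)] $i$ is first in $A_i$ on a simple set of area at least
$x-\varepsilon_n$;
\item[(b)] $j$ is first in $B_i$ on a simple set of area at least
$y-\varepsilon_n$;
\item[(c)] $i\succ j$ outside a simple set of area at most $z+\varepsilon_n$;
\item[(d)] for each $c\notin\{i,j\}$, the seeds for which $c$ is first in its
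group lie in a simple set of area at most $\varepsilon_n$.
\end{itemize}
Then, under \eqref{eq:M},
\[
\limsup_{n\to\infty}\frac1{M(n)}
\log\big[1-\Prob(F^{(2)}_{\mathcal T_n})\big]
\le\log\max\{1-x,\,1-y,\,\phi(z)\}.
\]
\end{lemma}

\begin{proof}
Let $m=M(n)$ and divide $[0,1)^2$ into square cells of side $1/m$. Replace
each rectangle in (a) and (b) by the union of the cells it contains, and each
rectangle in (c) and (d) by the union of the cells it meets. The four
conditions still hold with $\eta:=\varepsilon_n+4C/m$ in place of
$\varepsilon_n$. All the sets involved now belong to one family $\mathcal G$
with at most $(m+1)^{4C}$ members.

Let $\nu(S)$ be the number of seeds in $S$, and put $s=\min\{x,y\}$. If a
target fails, then it does not win its group, or its opponent does not win the
other group, or at least half of the voters prefer the opponent. In the first
two cases, $\nu(S)\le\nu(S')$ for some $S,S'\in\mathcal G$ with areas at least
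$s-\eta$ and at most $\eta$, respectively. In the third case, $\nu(S)\ge m/2$
for some $S\in\mathcal G$ of area at most $z+\eta$.

Apply \eqref{eq:chernoff} to $\mathbf I_S-\mathbf I_{S'}$, for which
$p_1\ge s-2\eta$ and $p_{-1}\le\eta$, and to $1-2\,\mathbf I_S$. For large $n$
we get
\[
1-\Prob(F^{(2)}_{\mathcal T_n})\le
|\mathcal G|^2\big[1-(\sqrt{s-2\eta}-\sqrt\eta)^2\big]^m
+|\mathcal G|\,\phi(z+\eta)^m .
\]
The claim follows because $\eta\to0$ and $\log|\mathcal G|=o(m)$.
\end{proof}

\subsection{A Necessary Condition}

A strategy need not have a designated opponent, since the target might be able
to beat many possible winners of $B$. The next lemma shows that an uncertain
outcome in $B$ entails a comparable risk of a tie. Its hypothesis is needed
because two candidates cannot tie when they share an odd number of votes.

\begin{lemma}\label{L:tie}
Let $m\ge2$ and $\varepsilon\in(0,1)$. Suppose that every set of at most two
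members of $B$ has total share at most $1-\varepsilon$ in $B$. Let $j$
maximize $\pi_B$, and let $H$ be the event that first place in $B$ is tied.
Then
\[
\Prob(j\text{ does not win in }B)\le\frac{2m^5}{\varepsilon}\,\Prob(H).
\]
\end{lemma}

\begin{proof}
Write $\pi=\pi_B$. If $\pi(j)\le m^{-2}$, the probability that some two voters
vote alike is at most $\binom m2\pi(j)\le1/2$. Then $\Prob(H)\ge1/2$ and the
claim holds. Assume therefore that $\pi(j)>m^{-2}$.

We identify events with sets of score vectors $\mathbf k=(k_c)_{c\in B}$,
ignoring vectors of probability zero. By the multinomial formula, moving one
vote from $c$ to $d$ multiplies the probability of $\mathbf k$ by
\begin{equation}\label{eq:move}
\frac{k_c}{k_d+1}\cdot\frac{\pi(d)}{\pi(c)} .
\end{equation}
Let $G$ be the set of vectors having a winner $c\ne j$ with $k_c=k_j+1$.

Start from a vector with a winner $c\ne j$. Move votes from $c$ to $j$, one at
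a time, as long as $c$ is the winner and $k_c\ge k_j+2$. By \eqref{eq:move}
the probability never decreases. After each move $c$ still has a maximal
score, so the process ends in $H\cup G$. The initial vector is determined by
the final one, by $c$, and by the number of moves. Given the final vector,
there are at most $m$ choices for $c$, which has a positive score, and at most
$m$ for the number of moves. Hence
\begin{equation}\label{eq:HG}
\Prob(j\text{ does not win in }B)\le\Prob(H)+m^2\big(\Prob(H)+\Prob(G)\big).
\end{equation}

Let $G_1$ consist of the vectors of $G$ in which some $d\notin\{c,j\}$ has a
vote. For $\mathbf k\in G_1$, choose such a $d$ and move one vote from $d$ to
$j$. The resulting vector $\mathbf k'$ lies in $H$, and \eqref{eq:move} gives
$\Prob(\mathbf k)\le m^3\pi(d)\Prob(\mathbf k')$. Since $(\mathbf k',d)$
determines $\mathbf k$, summation gives $\Prob(G_1)\le m^3\Prob(H)$.

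For $\mathbf k\in G\setminus G_1$ we have $m=2t+1$, $k_c=t+1$ and
$k_j=t\ge1$. Moving a vote from $c$ to any $d\notin\{c,j\}$ produces a vector
of $H$ with probability at least $2\pi(d)\Prob(\mathbf k)$. The sum over $d$
is at least $2\varepsilon\Prob(\mathbf k)$, and each vector of $H$ arises from
at most two pairs $(c,d)$. Thus
$\Prob(G\setminus G_1)\le\Prob(H)/\varepsilon$. We conclude from
\eqref{eq:HG}, since $1+m^2(1+m^3+1/\varepsilon)\le2m^5/\varepsilon$.
\end{proof}

\begin{lemma}\label{L:nec}
Fix $r,\varepsilon\in(0,1)$, $\zeta\in(0,1/2)$ and
$0<\rho<\min\{1-r,\phi(\zeta)\}$. There is $m_0$, depending only on these four
numbers, such that the following holds for all $m\ge m_0$, all $n$ and all
urns. If $1-\Prob(F_{i,A})\le\rho^m$, then $\pi_A(i)>r$, and at least one of
the following is true:
\begin{itemize}
\item[(I)] some $j\in B$ satisfies $\pi_B(j)>r$ and $\mu(j\succ i)<\zeta$;
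\item[(II)] $\mu(\text{some member of $B$ precedes }i)<2\zeta+\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:cramer} we can choose $m_0\ge2$ so that, for $m\ge m_0$,
\begin{equation}\label{eq:m0}
(1+2m^5/\varepsilon)\rho^m<
\min\big\{(1-r)^m,\ \Prob(\Bin(m,\zeta)>m/2)\big\}.
\end{equation}
A candidate with no votes does not win. Hence $(1-\pi_A(i))^m\le\rho^m$, and
$\pi_A(i)>r$.

Suppose that some $S\subseteq B$ with $|S|\le2$ has total share greater than
$1-\varepsilon$. For $c\in S$, let $\beta_c$ be the probability that $c$ is
first in $B$ and precedes $i$. If more than half of the voters have such a
list, then $c$ wins in $B$ and $i$ is not elected. So \eqref{eq:m0} forces
$\beta_c<\zeta$. Some member of $B$ precedes $i$ exactly when the first one
does, and (II) follows.

If there is no such $S$, take $j$ as in Lemma \ref{L:tie}. A tie voids the
election, so $j$ fails to win in $B$ with probability at most
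$2m^5\rho^m/\varepsilon$. Consequently
\[
(1-\pi_B(j))^m\le\frac{2m^5}{\varepsilon}\rho^m,\qquad
\Prob\big(\Bin(m,\mu(j\succ i))>m/2\big)\le
\Big(1+\frac{2m^5}{\varepsilon}\Big)\rho^m .
\]
Now \eqref{eq:m0} gives (I).
\end{proof}

\section{The Clockwise Urn under Arbitrary Partitions}\label{S:clock}

The \emph{clockwise urn} is uniform on the lists
$(k,k+1,\dots,n,1,\dots,k-1)$, $k\in[n]$. For even $n$ and $2\le l<n/2$, the
balanced strategy of \cite{DDM} with width $l$ takes
\[
A_1=\{1,\dots,l\}\cup\{l+2,l+4,\dots,n-l\}
\]
and obtains the other sets $A_i$ by rotation. Let
$p_1(n,m,l)=\Prob(F_{1,A_1})$.

Candidate $1$ is first in $A_1$ when $k\in\{n-l+1,\dots,n,1\}$. Candidate
$l+1$ is first in $B_1$ when $1\le k\le l+1$, and precedes $1$ when
$2\le k\le l+1$. Thus
\begin{equation}\label{eq:shares}
\pi_{A_1}(1)=\pi_{B_1}(l+1)=\frac{l+1}{n},\qquad \mu(l+1\succ1)=\frac ln .
\end{equation}
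Any other candidate is first in its group for at most two values of $k$.

\begin{theorem}\label{T:clock}
Consider the clockwise urn, with $n$ even and $M(n)\to\infty$ voters.
\begin{itemize}
\item[(i)] For every sequence of sets $A=A(n)$ with $1\in A\subsetneq[n]$,
\[
\liminf_{n\to\infty}\frac1{M(n)}\log\big[1-\Prob(F_{1,A})\big]\ge\log\frac45 .
\]
\item[(ii)] If $l_n/n\to1/5$, the strategy with width $l_n$ satisfies
\[
\lim_{n\to\infty}\frac{\log[1-p_1(n,M(n),l_n)]}{M(n)}
=\lim_{n\to\infty}\frac{\log[1-\Prob(F^{(2)})]}{M(n)}=\log\frac45 .
\]
\item[(iii)] If $l_n$ maximizes $p_1(n,M(n),\cdot)$, then $l_n/n\to1/5$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $0<\rho<4/5$. Choose $r\in(1/5,1-\rho)$ and $\zeta=\varepsilon=1/5$.
Suppose that $n$ is large and $1-\Prob(F_{1,A})\le\rho^{M(n)}$. Lemma
\ref{L:nec} gives $\pi_A(1)>r>1/n$. Since candidate $n$ precedes candidate $1$
in all lists but one, we must have $n\in B$. Therefore $1$ precedes all of $B$
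with probability $1/n$, which rules out (II). It also gives
$\pi_B(j)\le\mu(j\succ1)+1/n$ for every $j\in B$. So (I) would imply
$r<1/5+1/n$, which is false for large $n$.

(ii) Let the first coordinate of the seed determine $k$. Lemma \ref{L:suff}
applies with $x=y=z=1/5$, and $\phi(1/5)=4/5$. This gives the upper bounds,
and (i) gives the lower bounds.

(iii) Take $0<r<1/5<\zeta<1/4$, $\varepsilon=1/5$, and $\rho$ with
$4/5<\rho<\min\{1-r,\phi(\zeta)\}$. By (ii) and optimality, the failure
probability is eventually at most $\rho^{M(n)}$. In Lemma \ref{L:nec},
alternative (II) is again impossible. Hence (I) holds, and for large $n$ the
candidate $j$ can only be $l_n+1$. By \eqref{eq:shares},
$r-1/n<l_n/n<\zeta$. Finally, let $r$ and $\zeta$ tend to $1/5$.
\end{proof}

\section{A Two-Directional Urn and the Universal Victory Event}\label{S:main}

To improve on $4/5$ we need voters who rank the target above its opponent, and
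the opponent above the rest of $B$. We obtain them by placing some candidates
immediately before their opponents. To keep the other shares small, we arrange
the candidates in blocks, each of which is scanned from a random starting
point.

Fix $\alpha\in(0,1)$, integers $a_n$ with $a_n/n\to\alpha$, and parameters
\begin{equation}\label{eq:param}
0<\lambda<\min\{\alpha,1-\alpha\},\qquad 0<q<\tfrac12 .
\end{equation}
The group containing the target will have $a_n$ members. Throughout this
section $n$ is large, and $\fr t\in[0,1)$ denotes the fractional part of $t$.

\subsection{Construction of the Urn}

Let $K=\lfloor\sqrt n\rfloor$, $\delta=K/n$ and $L=\lfloor\lambda K\rfloor$.
We may assume $q+3\delta<1/2$. Assign to each candidate $c$ a \emph{block}
$b(c)$, an \emph{angle} $\theta(c)$ and an opponent $J(c)$ by
\[
b(c)=\lfloor c\delta\rfloor \bmod K,\qquad \theta(c)=c\delta\bmod 1,\qquad
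J(c)=c+\lceil 3/(2\delta)\rceil \bmod n .
\]
Thus the candidates are equally spaced on a circle of length $K$, the blocks
are its unit arcs, and $J$ is a rotation by approximately $3/2$. Besides
$K\to\infty$ and $\delta=K/n\to0$, we use only the following properties.
\begin{itemize}
\item[(P1)] Each block has $\lfloor1/\delta\rfloor$ or $\lceil1/\delta\rceil$
members. Their angles are distinct, and every closed arc of length $2\delta$
in $\R/\Z$ contains one of them.
\item[(P2)] $J$ is a bijection, $b(J(c))-b(c)\in\{1,2\}$ modulo $K$, and
$\fr{\theta(J(c))-\theta(c)}\in[\frac12,\frac12+\delta)$.
\end{itemize}

From the seed $(\omega_1,\omega_2)$ we form $u=\lfloor K\omega_1\rfloor$ and
$v=\omega_2$. The \emph{level} of block $b$, and of its members, is
$b-u\bmod K\in\{0,\dots,K-1\}$. Blocks of level less than $L$ are
\emph{backward}, and the others are \emph{forward}. A candidate $c$ is a
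\emph{leader} if its block is backward and $\fr{\theta(c)-v}<q$. In that case
$J(c)$ is its \emph{follower}. By (P2), every follower $c'$ has level at most
$L+1$ and satisfies
\begin{equation}\label{eq:follower}
\tfrac12\le\fr{\theta(c')-v}<1-2\delta .
\end{equation}
In particular, no follower is a leader.

\begin{definition}\label{D:urn}
The \emph{two-directional urn} is the law of the following list. First list
all the non-followers, block by block, in the order of levels
\[
L-1,\ L-2,\ \dots,\ 0,\ L,\ L+1,\ \dots,\ K-1 .
\]
Inside a backward block, order them by increasing $\fr{\theta(c)-v}$. Inside a
forward block, order them by increasing $\fr{v-\theta(c)}$. Then insert each
follower immediately after its leader.
\end{definition}

The \emph{head} of a block is its first non-follower in the list.

\begin{lemma}\label{L:head}
The angle of every head is within distance $2\delta$ of $v$. Except possibly
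at levels $L$ and $L+1$, the head precedes all other members of its block.
\end{lemma}

\begin{proof}
The first statement follows from (P1) and \eqref{eq:follower}. Blocks of level
greater than $L+1$ contain no followers. A follower in a backward block has a
leader of smaller level, so it comes after all the non-followers of its own
block.
\end{proof}

\subsection{Construction of the Partitions}

Fix a target $i$ and let $j=J(i)$. The \emph{offset} of block $b$ is
$b-b(i)\bmod K$. For an integer $w$ to be chosen, define $A_i$ and $B_i$ as
follows.

\begin{center}
\begin{tabular}{ll}
\toprule
Offset & Assignment\\
\midrule
$0$ & $c\in A_i$ if and only if $\fr{\theta(i)-\theta(c)}<q$\\
$1,\dots,w$ & all in $A_i$, except that $j\in B_i$\\
$w+1$ & all in $B_i$\\
$w+2,\ w+3$ & divided so that $|A_i|=a_n$\\
$w+4$ & all in $A_i$\\
$w+5,\dots,K-1$ & all in $B_i$\\
\bottomrule
\end{tabular}
\end{center}

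To see that this is possible, let $s(w)$ be the size of $A_i$ when offsets
$w+2$ and $w+3$ are wholly assigned to $B_i$. By (P1),
\[
s(w)=\frac{w}{K}\,n+o(n),\qquad 0<s(w+1)-s(w)\le2\lfloor1/\delta\rfloor ,
\]
uniformly in $i$ and $w$. Choose the largest $w$ with $s(w)\le a_n$, and take
the missing members from those two blocks. Then $w=\alpha K+o(K)$ uniformly in
$i$. By \eqref{eq:param}, for large $n$ we have $L+2\le w\le K-L-7$.

\subsection{Asymptotic Winning Probability}

Let $h$ be the level of $i$. It is uniform on $\{0,\dots,K-1\}$ and
independent of $v$. The block with offset $e$ has level $h+e\bmod K$.

\begin{lemma}\label{L:three}
The following implications hold.
\begin{itemize}
\item[(a)] If $L+2\le h\le K-w-5$ and $\fr{v-\theta(i)}\le1-q$, then $i$ is
first in $A_i$.
\item[(b)] If $h\le L-3$, then $j$ is first in $B_i$.
\item[(c)] If $i$ is a leader, or if $L+2\le h\le K-3$, then $i\succ j$.
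\end{itemize}
\end{lemma}

\begin{proof}
(a) A candidate of another block who precedes $i$ has level less than $h$. Its
offset lies between $K-h\ge w+5$ and $K-1$, so it belongs to $B_i$. The block
of $i$ is forward and has no followers. A member $c$ of this block who
precedes $i$ satisfies $0<\fr{\theta(c)-\theta(i)}\le1-q$. Hence
$\fr{\theta(i)-\theta(c)}\ge q$, and $c\in B_i$.

(b) Candidate $j$ has level $h+1$ or $h+2$, so its block is backward. Since
$J$ is injective, $j$ is a follower exactly when $i$ is a leader. If $i$ is
not a leader, then $j$ precedes the entire block of $i$. If $i$ is a leader,
then $j$ comes immediately after $i$. In that case a member $c$ of the block
of $i$ who precedes $j$ satisfies $\fr{\theta(c)-v}\le\fr{\theta(i)-v}<q$, and
so belongs to $A_i$. In both cases, every remaining candidate who precedes $j$
has level between $h+1$ and $L+1$. Its offset lies between $1$ and $w$, so it
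too belongs to $A_i$.

(c) A leader precedes its follower. If $L+2\le h\le K-3$, then $i$ and $j$ are
non-followers in forward blocks, and $j$ has the larger level.
\end{proof}

\begin{lemma}\label{L:rivals}
For each target $i$ there is a set of at most $44$ values of $u$ outside which
the following holds for all $v$: if $c\notin\{i,j\}$ is first in its group,
then $c$ is a head.
\end{lemma}

\begin{proof}
Call the blocks with offsets $-1,\dots,3$ the \emph{near run}, and those with
offsets $w,\dots,w+5$ the \emph{far run}. Discard the values of $u$ for which
one of these eleven blocks has level in $\{0,L-1,L,L+1\}$. For any remaining
$u$, each run has consecutive levels and is entirely backward or entirely
forward.

The three blocks of levels $L-1,L,L+1$ are consecutive and avoid both runs, so
they lie in the same group. The list begins at level $L-1$. Therefore $c$ does
not have level $L$ or $L+1$, and by Lemma \ref{L:head} its block begins with
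its head. If that block lies within one group, $c$ must be the head. It
remains to consider the offsets $0,1,2,w+2,w+3$.

Suppose that $c$ has offset $w+2$ or $w+3$. It is preceded by the heads at
offsets $w$ and $w+1$ if the far run is forward, and by those at offsets $w+4$
and $w+5$ if it is backward. Each of these pairs meets both groups, a
contradiction.

Suppose that $c$ has offset $0$, $1$ or $2$ and the near run is backward. The
head at offset $3$ belongs to $A_i$ and precedes $c$. Also $h\le L-3$, so $j$
is first in $B_i$ by Lemma \ref{L:three}(b). This is again a contradiction.

Finally, suppose that $c$ has offset $0$, $1$ or $2$ and the near run is
forward. This run then contains no followers. The head at offset $-1$ belongs
to $B_i$ and precedes $c$, so $c\in A_i$. Since $i$ precedes the blocks with
offsets $1$ and $2$, candidate $c$ lies in the block of $i$. This block is
scanned cyclically in the direction of decreasing angle. In that direction its
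members in $A_i$ are cyclically consecutive and begin with $i$. The first of
them to be listed is therefore either $i$ or the head. As $c\ne i$, it is the
head.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T:main}
Let $M(n)\to\infty$ and $a_n/n\to\alpha\in(0,1)$, and let $\lambda,q$ satisfy
\eqref{eq:param}. For the two-directional urn and the above strategy, in which
$|A_i|=a_n$ for every $i\in[n]$,
\[
\limsup_{n\to\infty}\frac1{M(n)}\log\big[1-\Prob(F^{(2)})\big]
\le\log\rho(\alpha,\lambda,q),
\]
where
\begin{equation}\label{eq:rho}
\rho(\alpha,\lambda,q)=\max\big\{1-(1-q)(1-\alpha-\lambda),\ 1-\lambda,\
\phi((1-q)\lambda)\big\}.
\end{equation}
In particular, the universal victory event can be made to fail with
probability at most
\begin{itemize}
\item[(i)] $0.776^{M(n)+o(M(n))}$, for even $n$ and a balanced strategy;
\item[(ii)] $0.731^{M(n)+o(M(n))}$, with $|A_i|=\lfloor0.27n\rfloor$.
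\end{itemize}
\end{theorem}

\begin{proof}
Requiring $h$ to lie in an interval and $v$ in an arc defines at most four
rectangles of seeds. Since $L/K\to\lambda$ and $w/K\to\alpha$ uniformly in
$i$, Lemma \ref{L:three} gives conditions (a)--(c) of Lemma \ref{L:suff} with
\[
x=(1-q)(1-\alpha-\lambda),\qquad y=\lambda,\qquad z=(1-q)\lambda .
\]
For (c), note that the seeds not covered by Lemma \ref{L:three}(c) have area
$(1-q)L/K+4/K$.

By Lemmas \ref{L:head} and \ref{L:rivals}, a candidate $c\notin\{i,j\}$ can be
first in its group only if $u$ is one of the discarded values or $v$ is within
$2\delta$ of $\theta(c)$. These seeds form a bounded number of rectangles, of
total area at most $44/K+4\delta\to0$. Thus condition (d) holds, and Lemma
\ref{L:suff} gives the bound.

For (i), take $(\alpha,\lambda,q)=(0.5,\,0.224,\,0.18)$. The three terms in
\eqref{eq:rho} are $0.77368$, $0.776$ and $\phi(0.18368)<0.775$. For (ii),
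take $(\alpha,\lambda,q)=(0.27,\,0.269,\,0.414)$. The three terms are
$0.729854$, $0.731$ and $\phi(0.157634)<0.729$.
\end{proof}

\begin{rem}[Symmetry]
The improvement does not rely on favoring any candidate. Let $n=KN$ with $N$
even and $K,N\to\infty$. Identify the candidates with $\Z_K\times\Z_N$, and
set $b(k,s)=k$, $\theta(k,s)=s/N$ and $J(k,s)=(k+1,s+N/2)$. Properties (P1)
and (P2) hold with $\delta=1/N$, so Theorem \ref{T:main} applies unchanged.
Translating the candidates only translates $(u,v)$. Hence this urn, like the
clockwise urn, is invariant under a transitive group of relabelings.
\end{rem}

\section{The Optimal Rate for Almost All Candidates}\label{S:sharp}

The constant $1/5$ solves $1-z=\phi(z)$, which reflects the relation $y=z$ in
the clockwise urn. For a general urn the relevant constraint turns out to be
$y\le2z$. Accordingly, we set
\[
\gamma:=\frac{2-\sqrt2}{4}=0.1464\ldots,\qquad\text{so that}\qquad
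1-2\gamma=\phi(\gamma)=\frac1{\sqrt2}.
\]

\subsection{A Lower Bound for Every Urn}

\begin{theorem}\label{T:lower}
For every $\rho\in(0,1/\sqrt2)$ there are $m_0$ and $n_0$ such that, for all
$m\ge m_0$, all $n\ge n_0$ and every urn, at least $n/22$ candidates $i$
satisfy
\[
1-\Prob(F_{i,A})>\rho^m\qquad\text{for every $A$ with } i\in A\subsetneq[n].
\]
\end{theorem}

\begin{proof}
Choose $\varepsilon\in(0,\gamma)$ with $\rho<\phi(\gamma-\varepsilon)$. We
apply Lemma \ref{L:nec} with $r=2\gamma$ and $\zeta=\gamma-\varepsilon$. Call
$i$ \emph{good} if $1-\Prob(F_{i,A_i})\le\rho^m$ for some $A_i$, and fix such
a set for each good $i$.

If $i$ is first in $A_i$, then either it tops the list or a member of $B_i$
precedes it. So alternative (II) implies
\[
2\gamma<\pi_{A_i}(i)<\pi_{[n]}(i)+2\gamma-\varepsilon ,
\]
that is, $\pi_{[n]}(i)>\varepsilon$. This holds for at most $1/\varepsilon$
candidates. Let $\mathcal R$ be the set of good candidates satisfying (I).
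Each $i\in\mathcal R$ has an opponent $j(i)\in B_i$ with
\begin{equation}\label{eq:regular}
\pi_{A_i}(i)>2\gamma,\qquad\pi_{B_i}(j(i))>2\gamma,\qquad
\mu(j(i)\succ i)<\gamma .
\end{equation}

\emph{Step 1: the opponent of a member of $\mathcal R$ is not in
$\mathcal R$.} Suppose that $k,i\in\mathcal R$ and $j(k)=i$, so that
$\mu(i\succ k)<\gamma$. We locate $k$ in the partition used for $i$. If
$k\in A_i$, then $\pi_{A_i}(i)\le\mu(i\succ k)<\gamma$, contrary to
\eqref{eq:regular}. If $k=j(i)$, then
$1=\mu(k\succ i)+\mu(i\succ k)<2\gamma$, which is false. If
$k\in B_i\setminus\{j(i)\}$, then transitivity of the lists gives
\[
\pi_{B_i}(j(i))\le\mu(j(i)\succ k)\le\mu(j(i)\succ i)+\mu(i\succ k)<2\gamma ,
\]
again contrary to \eqref{eq:regular}.

\emph{Step 2: each candidate $c$ is the opponent of at most $20$ members of
$\mathcal R$.} For $i\in\mathcal R$ with $j(i)=c$, let $W_i$ be the set of
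lists in which $c$ is first in $B_i$ and $i\succ c$. By \eqref{eq:regular},
$\mu(W_i)>\gamma$. Suppose that a list lies in $W_i\cap W_{i'}$ with
$i\ne i'$. In this list $i'$ precedes the first member of $B_i$, so
$i'\in A_i$. Likewise $i\in A_{i'}$. The events that $i$ is first in $A_i$ and
that $i'$ is first in $A_{i'}$ are therefore disjoint. Each such event has
probability greater than $2\gamma>1/4$, so no list lies in four of the sets
$W_i$. Hence $\sum_i\mu(W_i)\le3$, and there are at most $3/\gamma<21$ such
candidates $i$.

The two steps give $|\mathcal R|\le20(n-|\mathcal R|)$. The number of good
candidates is thus at most $20n/21+1/\varepsilon$, which does not exceed
$21n/22$ when $n\ge462/\varepsilon$.
\end{proof}

\subsection{An Urn Attaining the Bound}

Let $n=N+14g$, where $N$ is a positive multiple of $6$ and $g\ge1$. The
members of $[N]$ are \emph{ordinary} candidates, and the other $14g$ are
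\emph{decoys}. For $t\in\Z_6$, let $Q_t$ be the set of ordinary candidates
congruent to $t$ modulo $6$, and put $\sigma_t=(-1)^t$.

\begin{definition}
In the \emph{six-class urn}, a voter has each type $t\in\Z_6$ with probability
$\gamma$, and type $*$ with probability $1-6\gamma>0$. Each of the seven types
owns $g$ pairs of decoys. The voter chooses uniformly one pair owned by his or
her type and ranks it at the top. All other decoys go to the bottom. In
between, type $*$ lists $1,2,\dots,N$, while type $t$ lists:
\begin{itemize}
\item[(1)] the pairs $(k,k+1)$ with $k\equiv t\pmod 6$, by increasing
$\sigma_tk$, skipping integers outside $[N]$;
\item[(2)] then the candidates $k\in Q_{t+2}$, by decreasing $\sigma_tk$;
\item[(3)] then $Q_{t+3}$, then $Q_{t+4}$, then $Q_{t+5}$.
\end{itemize}
Orders left unspecified are fixed arbitrarily.
\end{definition}

\begin{lemma}\label{L:six}
For the six-class urn there is a balanced strategy for $\mathcal T=[N-1]$
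satisfying conditions {\rm(a)--(d)} of Lemma \ref{L:suff} with $x=y=2\gamma$,
$z=\gamma$, $C=2$ and $\varepsilon_n=1/g$.
\end{lemma}

\begin{proof}
Let $i\in Q_t$ with $i<N$, and let $j=i+1$. The ordinary members of $A_i$ are
those of
\[
\{k\in Q_t:\sigma_tk\le\sigma_ti\}\cup(Q_{t+1}\setminus\{j\})\cup Q_{t+2},
\]
together with enough members of $Q_{t+3}$ to make $N/2$ in all. This is
possible: if the first set has $a\in\{1,\dots,N/6\}$ members, we need
$N/6+1-a$ members of $Q_{t+3}$. Put the decoys of types $t$ and $t+1$ in
$A_i$, and those of types $t-1$ and $t-2$ in $B_i$. Split every pair of the
remaining three types between the groups. Then $|A_i|=N/2+7g=n/2$.

The ordinary candidates preceding $i$ or $j$ are as follows.
\begin{itemize}
\item For type $t$, those preceding $j$ lie in $Q_{t+1}$ or are members $k$ of
$Q_t$ with $\sigma_tk\le\sigma_ti$.
\item For type $t+1$, those preceding $j$ lie in $Q_{t+1}\cup Q_{t+2}$.
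\item For type $t-1$, candidate $i$ appears in part (1). As
$\sigma_{t-1}=-\sigma_t$, those preceding $i$ lie in $Q_{t-1}$ or are members
$k$ of $Q_t$ with $\sigma_tk>\sigma_ti$.
\item For type $t-2$, candidate $i$ appears in part (2). As
$\sigma_{t-2}=\sigma_t$, those preceding $i$ lie in $Q_{t-2}\cup Q_{t-1}$ or
are members $k$ of $Q_t$ with $\sigma_tk>\sigma_ti$.
\end{itemize}
Thus types $t$ and $t+1$ vote for $j$ in $B_i$, and for one of their two top
decoys in $A_i$. Types $t-1$ and $t-2$ vote for $i$ in $A_i$, and for one of
their two top decoys in $B_i$. The other three types vote for their top decoys
in both groups. Moreover, $j\succ i$ only for type $t+1$. Indeed, types $t$
and $*$ put $j$ immediately after $i$, and types $t-1,\dots,t-4$ put all of
$Q_t$ before $Q_{t+1}$.

Let intervals of the first coordinate of the seed determine the type, and
intervals of the second determine the pair. Conditions (a)--(c) follow. A
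candidate other than $i$ and $j$ is first in its group only if it belongs to
the chosen pair. This confines the seed to a rectangle of area at most $1/g$,
which proves (d).
\end{proof}

Let $f^*(n,m,D)$ be the infimum of $1-\Prob(F^{(2)}_{\mathcal T})$ over all
urns, all sets $\mathcal T\subseteq[n]$ with $|\mathcal T|\ge n-D$, and all
strategies for $\mathcal T$.

\begin{theorem}\label{T:sharp}
Let $M(n)\to\infty$ and $D(n)\to\infty$, with $D(n)<n/22$. Then, along even
$n$,
\[
\lim_{n\to\infty}\frac1{M(n)}\log f^*\big(n,M(n),D(n)\big)
=\log\frac1{\sqrt2}.
\]
The same limit holds if the infimum is restricted to balanced strategies.
\end{theorem}

\begin{proof}
Fix $\rho\in(0,1/\sqrt2)$. For large $n$, every admissible $\mathcal T$
contains one of the candidates given by Theorem \ref{T:lower}. Hence
$f^*\ge\rho^{M(n)}$.

Conversely, let $g$ be the largest integer with $14g+1\le D(n)$ and
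$g\equiv n/2\pmod3$. Then $g\to\infty$, and $N=n-14g$ is a positive multiple
of $6$. The set $[N-1]$ omits $14g+1$ candidates. By Lemmas \ref{L:six} and
\ref{L:suff}, a balanced strategy for it fails at rate at most
$\max\{1-2\gamma,\phi(\gamma)\}=1/\sqrt2$.
\end{proof}

\section{Conclusions}\label{S:concl}

Table \ref{Tab} collects the bounds on the best achievable rate. They hold
whenever $n$ and $m$ both diverge, with $n$ even in the balanced case. The
upper bounds concern all the targets simultaneously, while the lower bounds
already apply to a single worst target.

\begin{table}[ht]
\centering
\begin{tabular}{lllcc}
\toprule
Urn & Targets & Groups & Lower bound & Upper bound\\
\midrule
clockwise & all & equal or arbitrary & $4/5$ & $4/5$\\
arbitrary & all & equal & $1/\sqrt2$ & $0.776$\\
arbitrary & all & arbitrary & $1/\sqrt2$ & $0.731$\\
arbitrary & all but $D(n)$ & equal or arbitrary & $1/\sqrt2$ & $1/\sqrt2$\\
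\bottomrule
\end{tabular}
\medskip
\caption{Bounds on the optimal rate. In the first and last rows $n$ is even,
and $D(n)$ is as in Theorem \ref{T:sharp}.}\label{Tab}
\end{table}

The constant $4/5$ is therefore specific to the clockwise urn, whereas
$1/\sqrt2$ limits every urn. The lower bounds use the rule that ties void the
election. The upper bounds remain valid under any tie-breaking rule.

The exact optimum in the two middle rows remains open. The six-class urn does
not settle it, because it gives no guarantee for the decoys or for candidate
$N$.

\end{document}
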